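# Exact Upper and Lower Values in Finite-Horizon Zero-sum Stochastic Games with Asymmetric Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite zero-sum stochastic games with a finite horizon, common and private information, and behavioral strategies. The players may be teams and may have imperfect recall. The dynamic programs of Kartik and Nayyar give the value of such a game when it exists, but in general only bound its upper and lower values. We give dynamic programs that yield both values exactly, together with min-max and max-min strategies. Their state is a finite list of beliefs, each carrying a cost budget, and this list can grow with the horizon. Limiting it to $k$ entries gives a monotone hierarchy of bounds whose first level is already at least as tight as the earlier bound. Level $k$ has error $O(TDk^{-2/d})$ and yields a strategy of the same accuracy. Here $T$ is the horizon, $d$ bounds the dimension of the set of beliefs that the opponent can induce, and $D$ bounds their effect on the future cost. This estimate is tight up to an absolute constant when the action sets may grow with $k$. We also prove a memory lower bound with the same exponent, and show that approximating the upper value is NEXP-hard when $d$ is unrestricted.

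## 1 Introduction

In many adversarial control problems, each side consists of several agents who cannot pool their observations, or of a controller that cannot retain all of its private data. If every decision is randomized independently, the resulting zero-sum game need not have a value. The relevant quantity for the minimizing side is then the upper value, the smallest expected cost it can guarantee. A designer needs both this number and a strategy that achieves it.

Kartik and Nayyar [13] studied this problem through *prescriptions*, which map private information to distributions on actions. They formed an expanded game $\mathscr G_e$ in which past prescriptions are announced, and solved it by dynamic programming on the common information belief. They proved that the original game $\mathscr G$ satisfies
$$S^l(\mathscr G)\le S^l(\mathscr G_e)\le S^u(\mathscr G_e)\le S^u(\mathscr G),\tag{1}$$
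where $S^u$ and $S^l$ denote upper and lower values. The outer inequalities can be strict. Moreover, a strategy for $\mathscr G_e$ generally cannot be used in $\mathscr G$, because the belief depends on the opponent's prescriptions.

We remove both limitations, with no additional assumption on the information structure. The minimizing player keeps a list of beliefs that the opponent could have induced and assigns each a budget for the remaining cost. A single prescription must then serve all the entries. We show that this list is a state for an exact dynamic program, and we determine the worst-case loss from limiting its length.

### 1.1 Related Work

1. *Dynamic programs on the common information belief:* Prescriptions were used for cooperative problems in [16]. Kartik, Nayyar and Mitra [14] extended (1) to competing teams. They also obtained the exact upper value and a min-max strategy when the belief update does not depend on the maximizer's prescription. We allow both sides to control the belief.

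2. *Recovering strategies under perfect recall:* Using promised continuation payoffs as a state is an established idea [1]. It underlies De Meyer's dual game [8], its extension to correlated types [12], and safe subgame solving [6]. Other approaches use regularization [19] or occupancy states [10]. The zero-sum games treated in these works have a value. Our budgets are promised payoffs indexed by beliefs, since the opponent may not remember the choices that produced those beliefs.

3. *Multi-environment control:* Tuples of beliefs and payoff vectors appear in multi-environment POMDPs [4], where an adversary selects one of finitely many environments at the start. Our adversary acts at every stage, so the list keeps branching.

4. *Imperfect recall on explicit game trees:* Branch-and-bound [3] and sum-of-squares methods [20] optimize over entire behavioral strategies. Carminati et al. [7] give compact representations for mixed equilibria and prove $\Sigma_2^P$-completeness of the behavioral max-min problem. The tree of a stochastic game can be exponentially larger than its description.

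5. *Convex approximation:* The exponent $2/d$ is classical in approximation by polytopes [5, 9, 15] and in max-plus pruning [11]. Our pruning lemma is the Dudley–Bronshteyn–Ivanov argument, combined with Milman's ellipsoid to obtain an absolute constant.

The closest works are [13] and [14], whose models we retain.

### 1.2 Contributions

All results concern finite games with a finite horizon and independent randomization.

1. We characterize the upper and lower values exactly and construct min-max and max-min strategies. The exact program is the last level of a hierarchy that refines (1) (Theorem 1).

2. We bound the error of the level that uses $k$ beliefs, and of the strategy it produces (Theorem 2). If the opponent's information and actions become common after a fixed delay, and its number of deterministic prescriptions is bounded, then a level independent of the horizon is exact (Corollary 1).

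3. We show that the error bound is tight up to an absolute constant, using games whose action sets grow with $k$ (Theorem 3). In the worst case, the same exponent also limits strategies that summarize the common information in a bounded number of bits (Theorem 4).

4. We show that approximating the upper value within $0.1$ is NEXP-hard for games of unrestricted size with total cost in $[0,1]$, even without private information (Theorem 5).

### 1.3 Notation

Subscripts denote time and superscripts denote players. We write $Z_{1:t}=(Z_1,\dots,Z_t)$. The set of distributions on a finite set $\mathcal X$ is $\Delta\mathcal X$, the standard inner product is $\langle\cdot,\cdot\rangle$, and $\operatorname{conv}$ denotes the convex hull.

### 1.4 Organization

Section 2 describes the game and Section 3 introduces lists. Section 4 presents the dynamic programs, Section 5 gives the lower bounds, and Section 6 concludes. The proofs are in the appendices.

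## 2 Problem Formulation

The game runs at times $t=1,\dots,T$. Its state is $X_t\in\mathcal X_t$, player $i\in\{1,2\}$ takes action $U_t^i$, and the stage cost is $\ell_t(X_t,U_t^1,U_t^2)$. All variables take finitely many values.

### 2.1 Information Structure

Each player consists of one or more agents, and $U_t^i$ is the tuple of their actions. Every agent knows the common information $C_t=Z_{1:t}$ and its own current private information. Let $P_t^i$ be the tuple of private information of player $i$'s agents.

**Assumption 1.** The variables $P_t^1,P_t^2$ are fixed functions of $X_t$, and $(X_1,Z_1)$ has a given distribution. Conditionally on the entire past, $(X_{t+1},Z_{t+1})$ has distribution $Q_t(\cdot,\cdot\mid X_t,U_t^1,U_t^2)$ for a fixed kernel $Q_t$.

The models of [13, 14] satisfy this assumption once private information is included in the state. We take $X_{T+1}$ and $Z_{T+1}$ to be constants. Let $\Pi_1$ be the conditional distribution of $X_1$ given $Z_1$.

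### 2.2 Strategies and Values

A *prescription* for player $i$ gives each of its agents a map from that agent's private information to a distribution on its actions. Let $\mathcal B_t^i$ be the compact set of prescriptions, and let $\mathcal E_t\subseteq\mathcal B_t^2$ be the finite set of deterministic prescriptions of player 2. We write $a$ for a prescription of player 1 and $b$ for one of player 2.

A behavioral strategy $g^i$ assigns a prescription to every $t$ and every realization of $C_t$. Randomizations are independent across agents and times. Player 1 minimizes the expected total cost $J(g^1,g^2)$, and player 2 maximizes it. The upper and lower values are
$$S^u(\mathscr G)=\min_{g^1}\max_{g^2}J(g^1,g^2),\qquad S^l(\mathscr G)=\max_{g^2}\min_{g^1}J(g^1,g^2).$$
The extrema exist by compactness and continuity.

Suppose that $X_t$ has distribution $\pi$ and that prescriptions $a,b$ are used. Let $\ell_t(\pi,a,b)$ be the expected stage cost and $p_t(z\mid\pi,a,b)$ the probability that $Z_{t+1}=z$. When this probability is positive, let $F_t(\pi,a,b,z)$ be the conditional distribution of $X_{t+1}$. For a family $w=(w_z)$ of functions of a belief, put
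$$H_t(\pi,a,b;w)=\ell_t(\pi,a,b)+\sum_z p_t(z\mid\pi,a,b)\,w_z\big(F_t(\pi,a,b,z)\big).$$
Terms of probability zero are always omitted.

The min-max program of [13, 14] is
$$V^u_{T+1}=0,\qquad V_t^u(\pi)=\inf_{a\in\mathcal B_t^1}\sup_{b\in\mathcal B_t^2}H_t(\pi,a,b;V^u_{t+1}),$$
with the same continuation function for every $z$. Theorem 2 of each of those papers states that $S^u(\mathscr G_e)=\mathbb E[V_1^u(\Pi_1)]$.

We work with the upper value. Exchanging the players and negating the costs gives the corresponding statements for the lower value.

## 3 Best Responses and Lists of Beliefs

A *continuation strategy* at time $t$ specifies the prescription at each time $s\ge t$ as a function of $z_{t+1:s}$. For player 1 we write it as $\sigma=(a,(\sigma_z)_z)$, where each $\sigma_z$ starts at time $t+1$. For player 2 we write $\tau=(b,(\tau_z)_z)$.

Let $J_t(\pi,\sigma,\tau)$ be the expected cost from time $t$ onward when $X_t\sim\pi$. It is continuous, and it is linear in $\pi$. Hence
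$$R_t(\pi,\sigma)=\max_\tau J_t(\pi,\sigma,\tau)$$
is continuous, and it is convex in $\pi$. Both functions vanish at time $T+1$.

**Lemma 1.** *Player 2 always has a deterministic best response, and*
$$R_t(\pi,\sigma)=\max_{b\in\mathcal E_t}H_t\big(\pi,a,b;(R_{t+1}(\cdot,\sigma_z))_z\big).\tag{2}$$
*Moreover, $S^u(\mathscr G)=\mathbb E[\min_\sigma R_1(\Pi_1,\sigma)]$.*

*Proof.* See Appendix A. ∎

Equation (2) shows the difficulty. Different choices of $b$ lead to different beliefs, and player 1 must use the same $\sigma_z$ at all of them.

**Definition 1.** A *list* at time $t$ is a nonempty finite set $L\subset\Delta\mathcal X_t\times\mathbb R$. In an entry $(\pi,v)$, the number $v$ is the *budget* of the belief $\pi$. The *excess* of $\sigma$ on $L$ is
$$\Phi_t(L,\sigma)=\max_{(\pi,v)\in L}\,[R_t(\pi,\sigma)-v].$$

**Definition 2.** A *move* $(a,w)$ at $L$ consists of a prescription $a\in\mathcal B_t^1$ and, for each $z$, a real function $w_z$ on the finite set
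$$\{F_t(\pi,a,b,z):(\pi,v)\in L,\ b\in\mathcal E_t,\ p_t(z\mid\pi,a,b)>0\}.$$
The graph of $w_z$ is denoted by $L_z$. It is either empty or a list at time $t+1$. The *one-step excess* of the move is
$$e_t(L,a,w)=\max_{(\pi,v)\in L,\ b\in\mathcal E_t}[H_t(\pi,a,b;w)-v].$$

**Lemma 2.** *For every move $(a,w)$ at $L$ and every $\sigma=(a,(\sigma_z)_z)$,*
$$\Phi_t(L,\sigma)\le e_t(L,a,w)+\max_{z:L_z\ne\varnothing}\Phi_{t+1}(L_z,\sigma_z).$$

*Proof.* See Appendix A. ∎

## 4 The Dynamic Programming Characterization

### 4.1 The Level-$k$ Dynamic Program

For $k\in\{1,2,\dots,\infty\}$, set $W^k_{T+1}(L)=\max_{(\pi,v)\in L}(-v)$ and
$$W_t^k(L)=\inf_{(a,w)}\Big\{e_t(L,a,w)+\sup_{\substack{z,\ L'\subseteq\operatorname{conv}L_z\\ |L'|\le k}}W^k_{t+1}(L')\Big\},\tag{3}$$
where $L'$ ranges over lists. Define
$$S_k^u=\mathbb E\big[W_1^k(\{(\Pi_1,0)\})\big],$$
and let $S_k^l$ be the corresponding quantity for the lower value.

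For finite $k$, only lists with at most $k$ entries are needed. The minimization is then over one prescription and at most $k|\mathcal E_t|$ real numbers for each $z$.

**Lemma 3.** *For all $t$, $k$ and $L$,*
$$\max_{(\pi,v)\in L}[V_t^u(\pi)-v]\ \le\ W_t^k(L)\ \le\ \min_\sigma\Phi_t(L,\sigma).$$

*Proof.* See Appendix B. ∎

**Definition 3.** A *list strategy* for player 1 starts from $\{(\Pi_1,0)\}$. At time $t$ it selects a move $(a,w)$ as a function of its current list and uses $a$. After observing $Z_{t+1}=z$, it continues from a selected nonempty sublist $L_z'\subseteq L_z$. If $L_z$ is empty, it uses fixed default prescriptions from then on.

The current list is a function of $C_t$ alone. A list strategy is therefore a strategy in the original game.

### 4.2 Exact Values and Strategies

**Theorem 1.** *Every game of Section 2 satisfies*
$$S^u(\mathscr G_e)\le S_1^u\le S_2^u\le\dots\le S_\infty^u=S^u(\mathscr G),$$
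$$S^l(\mathscr G_e)\ge S_1^l\ge S_2^l\ge\dots\ge S_\infty^l=S^l(\mathscr G).$$
*For $k=\infty$, the recursion reduces to*
$$W_t^\infty(L)=\min_{(a,w)}\Big\{e_t(L,a,w)+\max_{z:L_z\neq\varnothing}W_{t+1}^\infty(L_z)\Big\}.\tag{4}$$
*A list strategy that uses minimizers of (4) and takes $L'_z=L_z$ is a min-max strategy in $\mathscr G$. The symmetric construction gives a max-min strategy.*

*Proof.* See Appendix C. ∎

In particular, the value exists if and only if $S^l_\infty=S^u_\infty$, and the two strategies then form a Nash equilibrium. The first level can already improve (1) strictly.

**Example 1.** There is no private information. At time 1, player 2 chooses a bit $\theta$, which is stored in the state but is neither observed nor remembered. A fair coin is then announced, and each player names a bit at time 2. The cost is $\mathbf 1\{U_2^2=\theta\}$ after heads and $\mathbf 1\{U_2^1\ne\theta\}$ after tails.

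At belief $q=\mathbb P(\theta=1)$, the function $V_2^u$ equals $\max(q,1-q)$ after heads and $\min(q,1-q)$ after tails. Thus $S^u(\mathscr G_e)=1/2$.

Now fix a first move at level 1, and let $M$ be the supremum in (3). By Lemma 3, both budgets after heads are at least $1-M$. Applying the lemma to the midpoint of the two entries after tails shows that their average budget is at least $1/2-M$. Averaging over $\theta$ gives $e_1+M\ge3/4$. Uniform guessing guarantees $3/4$ for player 1, so $S_1^u=S^u(\mathscr G)=3/4$.

### 4.3 The Error at Level $k$

Fix a common history and a sequence of prescriptions for player 1. The beliefs that player 2 can induce with deterministic prescriptions form the sets
$$\mathcal A_1=\{\Pi_1\},\qquad \mathcal A_{t+1}=\{F_t(\pi,a_t,b,z_{t+1}):\pi\in\mathcal A_t,\ b\in\mathcal E_t,\ p_t(z_{t+1}\mid\pi,a_t,b)>0\}.$$
Ranging over all common histories and prescription sequences, define:

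- $n_t$, the largest cardinality of $\mathcal A_t$;
- $d_t$, the largest affine dimension of $\mathcal A_t$;
- $D_t$, the supremum of $J_t(\pi,\sigma,\tau)-J_t(\pi',\sigma,\tau)$ over all $\sigma,\tau$ and all $\pi,\pi'$ in the same set $\mathcal A_t$.

For finite $k$, put
$$\varepsilon_k=\sum_{t\le T:\ n_t>k}D_t\,k^{-2/d_t}.$$
Every term of this sum has $d_t\ge1$. The next lemma tells us which entries of a long list to keep.

**Lemma 4.** *There is an absolute constant $\kappa$ with the following property. Let $k,d\ge1$ and $D\ge0$, and let $L$ be a list whose beliefs have affine dimension at most $d$. Then some sublist $L'$ with $1\le |L'|\le k$ satisfies*
$$\max_{(\pi,v)\in L}[\langle\pi,\alpha\rangle-v]\le\max_{(\pi,v)\in L'}[\langle\pi,\alpha\rangle-v]+\kappa Dk^{-2/d}$$
*for every vector $\alpha$ such that $\langle\pi-\pi',\alpha\rangle\le D$ for all beliefs $\pi,\pi'$ in $L$.*

*Proof.* See Appendix D. ∎

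Fix $\eta>0$. Let $g^1_{k,\eta}$ be a list strategy whose moves come within $\eta/T$ of the infimum in (3). It keeps all of $L_z$ if $|L_z|\le k$. Otherwise it keeps the sublist given by Lemma 4 with parameters $d_{t+1}$ and $D_{t+1}$.

**Theorem 2.** *For every game of Section 2, every finite $k$ and every $\eta>0$,*
$$S_k^u\le S^u(\mathscr G)\le\max_{g^2}J(g^1_{k,\eta},g^2)\le S_k^u+\kappa\varepsilon_k+\eta.$$
*Hence $0\le S^u(\mathscr G)-S_k^u\le\kappa\varepsilon_k$, and level $k$ is exact whenever $k\ge\max_tn_t$.*

*Proof.* See Appendix E. ∎

For example, suppose that $|\mathcal X_t|\le n$ for all $t$, where $n\ge2$. If the stage costs lie in $[0,1]$, then $D_t\le T-t+1$, and so
$$S^u(\mathscr G)-S_k^u\le\kappa\,T^2k^{-2/(n-1)}.$$
If the cost at time $t$ lies in $[0,\lambda^{t-1}]$ with $0<\lambda<1$, the factor $T^2$ can be replaced by $(1-\lambda)^{-2}$.

### 4.4 Games with Delayed Sharing

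We always have $n_t\le\prod_{s<t}|\mathcal E_s|$, so some finite level is exact. Under the hypothesis of [14] that only player 1 controls the belief, $n_t=1$. One example given there is sharing with a one-step delay. The following result allows any delay.

**Corollary 1.** *Let $m\ge1$. Suppose that $(P_s^2,U_s^2)$ is determined by $C_{s+m}$ whenever $s+m\le T$, and that $|\mathcal E_s|\le E$ for all $s$. Then level $E^{m-1}$ is exact, and player 1 has a min-max list strategy using at most $E^{m-1}$ entries.*

*Proof.* The belief at time $t$ is a normalized sum of trajectory probabilities. For $s\le t-m$, all trajectories consistent with $C_t$ have the same $(P_s^2,U_s^2)$. The factor contributed by $b_s$ therefore cancels on normalization. Only the last $m-1$ prescriptions of player 2 affect the belief, so $n_t\le E^{m-1}$. Theorem 2 gives exactness. The strategy of Theorem 1 keeps at most one entry for each belief in $\mathcal A_t$. ∎

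## 5 Limits on Further Compression

The games in this section have one agent on each side and no private information, so they belong to the model of [13]. First, the estimate in Theorem 2 is tight.

**Theorem 3.** *For all integers $d,k,m\ge1$, there is a game with at most $2d$ states, horizon $3m$, stage costs in $[-2,2]$, and action sets depending on $d$ and $k$, such that $\max_t d_t=d$, $\varepsilon_k=2mk^{-2/d}$ and*
$$S^u(\mathscr G)-S_k^u\ge\varepsilon_k/200.$$

*Proof.* See Appendix F. ∎

The same exponent arises for arbitrary summaries of the common information, with size measured in bits.

**Theorem 4.** *For all integers $d,B\ge1$, there is a three-stage game, with alphabets depending on $d$ and $B$, such that $|\mathcal X_2|=2d$, $d_t\le d$, $D_t\le2$, and the following holds. If the time-2 prescription of $g^1$ is a function of a $B$-bit summary of $C_2$, then*
$$\max_{g^2}J(g^1,g^2)\ge S^u(\mathscr G)+B^{-2/d}/16000.$$

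*Proof.* See Appendix G. ∎

Finally, we let the dimension be part of the input.

**Theorem 5.** *Consider games without private information, with total cost in $[0,1]$, given by explicit rational tables for each stage. It is NEXP-hard to distinguish $S^u(\mathscr G)\le0.505$ from $S^u(\mathscr G)\ge0.75$.*

*Proof.* See Appendix H. ∎

A $T$-stage recursion can be evaluated depth first in polynomial space if its states and values have polynomially many bits and its stage computations use polynomial space. Unless PSPACE = NEXP, no such recursion approximates the upper value of all these games within $0.1$. This applies in particular to such recursions on a single belief stored to polynomial precision.

## 6 Conclusion

For finite games with a finite horizon, a list of beliefs with budgets is a sufficient state for computing upper and lower values and the strategies that attain them. This holds whether or not the value exists. Lists of bounded length give a hierarchy between the common information belief bound and the exact answer, and we determined its worst-case error up to an absolute constant. We do not claim that the stage problems can be solved efficiently. Doing so for particular information structures remains open.

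## Appendix A: Proofs of Lemmas 1 and 2

Given $b\in\mathcal B_t^2$, draw an action independently for each agent and each value of its private information. This defines a distribution $\lambda$ on $\mathcal E_t$ that reproduces the action distribution of $b$ in every state. For fixed $\pi$ and $a$, which we suppress, it follows that
$$\ell_t(b)=\sum_{b'}\lambda(b')\ell_t(b'),\qquad p_t(z\mid b)=\sum_{b'}\lambda(b')p_t(z\mid b'),\tag{5}$$
$$p_t(z\mid b)F_t(b,z)=\sum_{b'}\lambda(b')p_t(z\mid b')F_t(b',z).\tag{6}$$

Conditioning on $Z_{t+1}$ gives
$$J_t(\pi,\sigma,\tau)=H_t\big(\pi,a,b;(J_{t+1}(\cdot,\sigma_z,\tau_z))_z\big).$$
Since $J_{t+1}$ is linear in the belief, (5) and (6) show that the right side is the $\lambda$-average of its values at deterministic prescriptions. We may therefore restrict $b$ to $\mathcal E_t$. For fixed $b$, each $\tau_z$ can be optimized separately. This proves (2) and, by induction, the existence of a deterministic best response.

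Both players choose their continuation strategies separately for each value of $Z_1$. This gives the formula for $S^u(\mathscr G)$ and proves Lemma 1.

For Lemma 2, let $M$ be the maximum in its statement. Then $R_{t+1}(\cdot,\sigma_z)\le w_z+M$ on the domain of $w_z$. By (2), every $(\pi,v)\in L$ satisfies
$$R_t(\pi,\sigma)-v\le\max_{b\in\mathcal E_t}H_t(\pi,a,b;w)+M-v\le e_t(L,a,w)+M.\qquad∎$$

## Appendix B: Proof of Lemma 3

The three expressions agree at time $T+1$. Assume the lemma at time $t+1$.

*Upper bound.* Given $\sigma=(a,(\sigma_z)_z)$, use the move with $w_z=R_{t+1}(\cdot,\sigma_z)$. By (2), $e_t(L,a,w)=\Phi_t(L,\sigma)$. Convexity gives $R_{t+1}(\pi',\sigma_z)\le v'$ for every $(\pi',v')\in\operatorname{conv}L_z$. Thus every list $L'\subseteq\operatorname{conv}L_z$ satisfies
$$W^k_{t+1}(L')\le\Phi_{t+1}(L',\sigma_z)\le0.$$
The objective of this move in (3) is therefore at most $\Phi_t(L,\sigma)$.

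*Lower bound.* Fix a move $(a,w)$, and let $M$ be the supremum in (3). Fix $(\pi,v)\in L$ and $b\in\mathcal B_t^2$, and take $\lambda$ as in Appendix A. When $p_t(z\mid b)>0$, define $v_z$ by
$$p_t(z\mid b)\,v_z=\sum_{b'}\lambda(b')p_t(z\mid b')\,w_z(F_t(b',z)).$$
By (5) and (6), the pair $(F_t(b,z),v_z)$ lies in $\operatorname{conv}L_z$. The induction hypothesis for this one-entry list gives $V^u_{t+1}(F_t(b,z))\le v_z+M$. Hence
$$H_t(\pi,a,b;V^u_{t+1})-v\le\sum_{b'}\lambda(b')\big[H_t(\pi,a,b';w)-v\big]+M\le e_t(L,a,w)+M.$$
Taking the supremum over $b$ shows that $V_t^u(\pi)-v\le e_t(L,a,w)+M$. Now take the infimum over moves. ∎

## Appendix C: Proof of Theorem 1

Increasing $k$ enlarges the range of the supremum in (3), so backward induction shows that $W_t^k$ is nondecreasing in $k$. Lemmas 1 and 3 give $S^u(\mathscr G_e)\le S_k^u\le S^u(\mathscr G)$.

We next prove by backward induction that
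$$W_t^\infty(L)=\min_\sigma\Phi_t(L,\sigma).\tag{7}$$
This holds at time $T+1$. Suppose it holds at time $t+1$. If $L'\subseteq\operatorname{conv}L_z$, convexity gives $\Phi_{t+1}(L',\sigma)\le\Phi_{t+1}(L_z,\sigma)$ for every $\sigma$. The supremum over $L'$ in (3) is therefore attained at $L_z$.

For any move, choose $\sigma_z$ to minimize $\Phi_{t+1}(L_z,\cdot)$ whenever $L_z$ is nonempty. Lemma 2 shows that the objective of the move is at least $\min_\sigma\Phi_t(L,\sigma)$. The move constructed in Appendix B from a minimizing $\sigma$ attains this bound. This proves (7) and (4). By Lemma 1, $S^u_\infty=S^u(\mathscr G)$.

Finally, let $\sigma$ be the continuation of the stated list strategy from a list $L$. Lemma 2 and backward induction give $\Phi_t(L,\sigma)\le W_t^\infty(L)$. Taking $L=\{(\Pi_1,0)\}$ and averaging over $Z_1$ shows that the strategy guarantees $S^u(\mathscr G)$. The statements for the lower value follow by symmetry. ∎

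## Appendix D: Proof of Lemma 4

We use Milman's ellipsoid theorem in the following form [18, Chapter 7]. There is an absolute constant $\mu\ge1$ such that every origin-symmetric convex body $K$ in a $d$-dimensional Euclidean space admits an invertible linear map $A$ for which $AK$ and $A^{-\top}K^\circ$ can each be covered by at most $\mu^d$ Euclidean unit balls. Here $K^\circ=\{y:\langle x,y\rangle\le1\text{ for all }x\in K\}$.

Call $\alpha$ *admissible* if it satisfies the condition in the lemma. For each admissible $\alpha$, choose an entry $(\pi_\alpha,v_\alpha)$ of $L$ maximizing $\langle\pi,\alpha\rangle-v$. If $\beta$ is also admissible, the optimality of its entry gives $v_\beta-v_\alpha\le\langle\pi_\beta-\pi_\alpha,\beta\rangle$. Therefore
$$[\langle\pi_\alpha,\alpha\rangle-v_\alpha]-[\langle\pi_\beta,\alpha\rangle-v_\beta]\le\langle\pi_\alpha-\pi_\beta,\alpha-\beta\rangle\le2D.\tag{8}$$
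So the single entry chosen for $\beta=0$ loses at most $2D$. It loses nothing if $D=0$ or if all beliefs in $L$ coincide. Otherwise we may assume that the affine dimension is exactly $d$, since $k^{-2/d}$ is nondecreasing in $d$.

Let $K$ be the convex hull of the differences of beliefs in $L$. It is a symmetric convex body in its $d$-dimensional linear span. The orthogonal projection $\bar\alpha$ of $\alpha/D$ onto this span belongs to $K^\circ$. Take $A$ as above, fix a belief $\pi^*$ of $L$, and put
$$y_\alpha=A(\pi_\alpha-\pi^*)+A^{-\top}\bar\alpha.$$
These points lie in $AK+A^{-\top}K^\circ$, which is covered by at most $\mu^{2d}$ balls of radius 2.

Let $r=5\mu^2k^{-1/d}$. If $r>1$, a single entry loses at most $2Dr^2$.

If $r\le1$, a ball of radius 2 can be covered by at most $(1+4/r)^d\le(5/r)^d$ balls of radius $r$. The points $y_\alpha$ are then covered by at most $k$ such balls. From each ball that contains one of these points, select one $y_\beta$ and put $(\pi_\beta,v_\beta)$ in $L'$. Every admissible $\alpha$ has a selected $\beta$ with $|y_\alpha-y_\beta|\le2r$. Using $4\langle x,y\rangle\le|x+y|^2$, we obtain
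$$\langle\pi_\alpha-\pi_\beta,\alpha-\beta\rangle=D\big\langle A(\pi_\alpha-\pi_\beta),A^{-\top}(\bar\alpha-\bar\beta)\big\rangle\le\frac D4|y_\alpha-y_\beta|^2\le Dr^2.$$
By (8), the lemma holds with $\kappa=50\mu^4$. ∎

## Appendix E: Proof of Theorem 2

By forward induction, the beliefs in each list held by the strategy belong to the set $\mathcal A_t$ for the current common history and player 1's past prescriptions. Likewise, the beliefs in $L_z$ belong to the corresponding set $\mathcal A_{t+1}$. They therefore have affine dimension at most $d_{t+1}$. Since $L_z$ is the graph of a function, $|L_z|\le n_{t+1}$.

Put $\delta_t=\kappa D_tk^{-2/d_t}$ if $n_t>k$, and $\delta_t=0$ otherwise. In particular, $\delta_1=\delta_{T+1}=0$.

For any $\sigma$ and $\tau$, the vector representing the linear function $J_{t+1}(\cdot,\sigma,\tau)$ is admissible for $L_z$ with $D=D_{t+1}$. Applying Lemma 4 and maximizing over $\tau$ gives
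$$\Phi_{t+1}(L_z,\sigma)\le\Phi_{t+1}(L'_z,\sigma)+\delta_{t+1}\qquad\text{for every }\sigma.\tag{9}$$
This also holds when no entry is removed.

Let $\sigma$ be the continuation of $g^1_{k,\eta}$ at a history where it holds the list $L$. We claim that
$$\Phi_t(L,\sigma)\le W_t^k(L)+\sum_{s=t}^T(\delta_{s+1}+\eta/T).\tag{10}$$
There is equality at time $T+1$. At time $t$, Lemma 2, (9) and the induction hypothesis give
$$\Phi_t(L,\sigma)\le e_t(L,a,w)+\max_{z:L_z\ne\varnothing}W^k_{t+1}(L'_z)+\delta_{t+1}+\sum_{s=t+1}^T(\delta_{s+1}+\eta/T).$$
Each $L'_z$ is allowed in the supremum in (3). By the choice of the move, the first two terms sum to at most $W_t^k(L)+\eta/T$. This proves (10).

The default prescriptions cause no difficulty: Lemma 2 imposes no condition on branches with empty $L_z$, and (9) holds for every continuation.

Apply (10) to $\{(\Pi_1,0)\}$ and average over $Z_1$. This gives the last inequality of the theorem. The others follow from Theorem 1 and the definition of $S^u(\mathscr G)$. Letting $\eta\downarrow0$ gives the bound on the values. ∎

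## Appendix F: Proof of Theorem 3

In this appendix and the next, write $\theta\cdot\varphi=d^{-1}\sum_i\theta_i\varphi_i$ and $\|\theta\|^2=\theta\cdot\theta$. A ball of radius $r$ in this norm has volume at most $(2\pi e)^{d/2}r^d<(5r)^d$. Comparing volumes yields the following fact.

> (∗) Given at most $k$ points, some point of $[0,1]^d$ is at distance greater than $k^{-1/d}/5$ from all of them.

For $\theta\in[0,1]^d$, define a distribution on $\{1,\dots,d\}\times\{0,1\}$ by
$$\pi_\theta(i,1)=\theta_i/d,\qquad\pi_\theta(i,0)=(1-\theta_i)/d.$$
The map $\theta\mapsto\pi_\theta$ is affine and injective. Put $\omega((i,\xi),\varphi)=2\xi\varphi_i$. Its mean under $\pi_\theta$ is $2\theta\cdot\varphi$.

Let $r=k^{-1/d}/10$. Let $\Theta\subset[0,1]^d$ be a finite grid that contains the vertices and is within distance $r$ of every point of the cube. By (∗), for any $k$ points some element of $\Theta$ is at distance at least $r$ from all of them. In particular, $|\Theta|>k$.

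*The game.* Nothing is observed or remembered. There are $m$ rounds, each starting in a fixed state $x^\circ$ and consisting of three stages. Below, $X$ is the current state.

1. Player 2 chooses $\theta\in\Theta$. The cost is $-\|\theta\|^2$, and the next state has law $\pi_\theta$.
2. Player 1 chooses $\varphi\in\Theta$. The cost is $\omega(X,\varphi)$, and the next state has law $\pi_\varphi$.
3. Player 1 chooses $\psi\in\Theta$. The cost is $\|\psi\|^2-\omega(X,\psi)$, and the state returns to $x^\circ$.

The three actions are independent, and the expected cost of a round is
$$\mathbb E\|\varphi-\psi\|^2-\mathbb E\|\varphi-\theta\|^2.$$
Player 2 can make this zero by giving $\theta$ the law of $\psi$. Player 1 can make it nonpositive by taking $\varphi=\psi$ deterministically. Thus $S^u(\mathscr G)=0$.

At the second stage of a round, $\mathcal A_t=\{\pi_\theta:\theta\in\Theta\}$, so $n_t>k$ and $d_t=d$. The difference between the continuation costs at $\pi_\theta$ and $\pi_{\theta'}$ is $2(\theta-\theta')\cdot\mathbb E\varphi$, so $D_t=2$. At the other stages, $n_t=1$. Hence $\varepsilon_k=2mk^{-2/d}$.

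*The level-$k$ value.* Let $L^\circ$ consist of the point mass at $x^\circ$ with budget zero. We show that its level-$k$ value is at most $-jr^2$ when $j$ rounds remain. This is clear for $j=0$. Assume it for $j-1$, and work backward through a round.

At stage 3, consider the list $\{(\pi_\varphi,-\|\varphi\|^2)\}$ with $\varphi\in\Theta$. Playing $\psi=\varphi$ with next budget zero has one-step excess zero. The value of this list is therefore at most $-(j-1)r^2$.

At stage 2, consider any list of at most $k$ entries $(\pi_\theta,v)$ with $\theta\in[0,1]^d$ and $v\ge\|\theta\|^2$. Play a point $\varphi\in\Theta$ at distance at least $r$ from all these $\theta$, with next budget $-\|\varphi\|^2$. For each entry,
$$2\theta\cdot\varphi-\|\varphi\|^2-v\le-\|\theta-\varphi\|^2\le-r^2.$$
The value of the list is therefore at most $-jr^2$.

At stage 1, give $\pi_\theta$ the budget $\|\theta\|^2$. The one-step excess is zero. By convexity of $\|\cdot\|^2$, every list in the supremum in (3) has the form just considered. This completes the induction.

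Thus $S_k^u\le-mr^2=-\varepsilon_k/200$. ∎

## Appendix G: Proof of Theorem 4

Let $N=2B$ and $\delta=N^{-1/d}/20$. Applying (∗) repeatedly and scaling by $1/2$ gives points $\theta_{1,0},\dots,\theta_{N,0}\in[0,1/2]^d$ at pairwise distance at least $2\delta$. Put $\theta_{j,1}=\theta_{j,0}+(\delta,\dots,\delta)$. All $2N$ points are at pairwise distance at least $\delta$, and $\|\theta_{j,1}-\theta_{j,0}\|=\delta$.

The game has three stages.

1. The initial state is a uniform string $Y\in\{0,1\}^N$, which is announced. Player 2 chooses an unobserved index $j$. With $\theta=\theta_{j,Y_j}$, the cost is $-\|\theta\|^2$ and $X_2\sim\pi_\theta$.
2. Player 1 chooses $Y'\in\{0,1\}^N$ at no cost. This string is announced, and $X_3=(X_2,Y')$.
3. Player 2 chooses an index $j'$. With $\varphi=\theta_{j',1-Y'_{j'}}$, the cost is $\omega(X_2,\varphi)-\|\varphi\|^2$.

Nobody observes $X_2$, so the expected total cost is $-\mathbb E\|\theta-\varphi\|^2$. As in Appendix F, $d_t\le d$ and $D_t\le2$. Choosing $Y'=Y$ ensures that $\varphi\ne\theta$. Hence $S^u(\mathscr G)\le-\delta^2$.

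Suppose the time-2 prescription depends on a $B$-bit summary of $C_2=Y$. The mutual information between $Y$ and $Y'$ is then at most $B$ bits. Let $q_j=\mathbb P(Y_j'\ne Y_j)$, and let $h$ be the binary entropy function. Subadditivity of entropy and Fano's inequality give
$$N/2=N-B\le\operatorname{Ent}(Y\mid Y')\le\sum_{j=1}^Nh(q_j).$$
Since $h(0.1)<1/2$, some $q_j$ is at least $0.1$. By choosing this index at both of its stages, player 2 obtains $-\delta^2(1-q_j)$. This exceeds $S^u(\mathscr G)$ by at least
$$\delta^2/10=(2B)^{-2/d}/4000\ge B^{-2/d}/16000.\qquad∎$$

## Appendix H: Proof of Theorem 5

We reduce from the following NEXP-complete tiling problem [17]. The input is a tile set $\mathcal T$, horizontal and vertical compatibility relations, an origin tile $\nu^*$, and an integer $m$ in unary. The question is whether the $2^m\times2^m$ grid has a compatible tiling with $\nu^*$ at the origin.

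Testing two copies of a tiling against each other follows Bernstein et al. [2]. We combine this with two standard devices: polynomial fingerprints, and asking a forgetful player the same question twice.

Call a tuple $(q_0,q_1,\nu_0,\nu_1)$ of two cells and two tiles a *conflict* if one of the following holds:

- $q_0=q_1$ and $\nu_0\ne\nu_1$;
- $q_0=q_1$ is the origin and $\nu_0\ne\nu^*$;
- $q_1$ is the right or upper neighbor of $q_0$, and $(\nu_0,\nu_1)$ violates the corresponding relation.

A pair $(f_0,f_1)$ of maps from cells to tiles *realizes* the conflict if $f_0(q_0)=\nu_0$ and $f_1(q_1)=\nu_1$. It realizes no conflict exactly when $f_0=f_1$ is a valid tiling.

Encode cells by $2m$ bits, and choose a prime $p$ with $200m\le p\le400m$. For $r\in\mathbb F_p$, let $h_r(q)$ be the value at $r$ of the polynomial whose coefficients are the bits of $q$. For uniform $r$, two distinct cells have equal fingerprints with probability at most $2m/p\le0.01$.

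*The game.* The initial state contains a uniform $r\in\mathbb F_p$, which is never revealed. There are three phases.

1. Player 2 enters $\nu_0,\nu_1$, and then the bits of $q_0,q_1$ in parallel, least significant first in each coordinate. These actions are neither observed nor remembered. The state records the tiles and computes both fingerprints. It also checks whether the tuple is a conflict, which needs only a constant number of flags and carry bits.
2. A fair bit $j$ is announced. Player 2 then enters a cell $q$ publicly, one bit at a time. The state records $j$ and computes $h_r(q)$.
3. Player 1 enters a tile at each of two successive stages, with no new information between them.

The only cost is paid at the last stage. It is zero if the tuple is not a conflict, if $h_r(q)\ne h_r(q_j)$, or if player 1 enters two copies of one tile different from $\nu_j$. Otherwise it is one.

The horizon is $O(m)$ and there are $O(p^4|\mathcal T|^3)$ states. The tables can therefore be constructed in polynomial time.

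*Suppose a valid tiling $f$ exists.* Let player 1 enter $f(q)$ twice. By Lemma 1, it suffices to consider deterministic responses. Such a response fixes the tuple, and one cell $q$ for each $j$, independently of $r$.

If the tuple is not a conflict, the cost is zero. Otherwise $f(q_j)\ne\nu_j$ for at least one $j$. For that $j$, the cost is zero if $q=q_j$, and its expectation is at most $0.01$ if $q\ne q_j$. Hence $S^u(\mathscr G)\le0.505$.

*Suppose no valid tiling exists.* Fix any strategy of player 1. Given $(j,q)$, its two entries are independent, with distributions $x$ and $x'$. Put $\rho(\nu)=\sqrt{x(\nu)x'(\nu)}$. Let $f_j(q)$ maximize $\rho$, and let $\rho^*$ be the maximum.

The Cauchy–Schwarz inequality gives $\sum_\nu\rho(\nu)\le1$. The probability of entering two copies of a tile other than $f_j(q)$ is therefore
$$\sum_{\nu\ne f_j(q)}\rho(\nu)^2\le\rho^*(1-\rho^*)\le\frac14.$$
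The pair $(f_0,f_1)$ realizes some conflict. Player 2 enters that conflict and, after seeing $j$, enters $q=q_j$. The expected cost is at least $3/4$. Hence $S^u(\mathscr G)\ge0.75$. ∎
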